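# Sell or Hold under a budget: A randomized approximation scheme on scenario trees of any depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ assets has a fixed size and can be sold once. The prices, and a budget that limits the total size sold so far, evolve on an explicitly given scenario tree. The budgeted sell or hold problem (BSHP) asks for a selling policy of maximum expected revenue. It is the multistage stochastic 0–1 knapsack problem with random profits and capacities. We give a randomized polynomial-time approximation scheme for BSHP. The budget is never exceeded, correlations are arbitrary, and the number of stages is part of the input. For a fixed number of constant budgets, we obtain the same guarantee if each may be exceeded by a factor $1+\varepsilon$. If the size of an asset may depend on the stage, the problem is APX-hard with two stages and one budget.

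## 1 Introduction

An owner holds $n$ indivisible assets and may sell each of them on any one of a sequence of dates. A sale uses up part of an allowance, such as a quota or a limit on the book value sold, and different assets use different amounts. The prices and the allowance are random and are revealed over time. On each date the owner chooses what to sell, knowing the past and the distribution of the future. We call the problem of maximizing the expected revenue the budgeted sell or hold problem (BSHP).

He, Ahmed and Nemhauser [9] introduced the sell or hold problem (SHP), which is the case of two stages, unit sizes and a constant budget $k$. They proved NP-hardness, gave a polynomial algorithm for a constant number of scenarios, and obtained the ratio $\max\{1/2,k/n\}$. Du [5] studied prices with few distinct values. Zhou, Gu, Du and Sun [14] recently gave an efficient approximation scheme for SHP. They also ruled out a deterministic polynomial-time approximation scheme (PTAS), unless P = NP, when the cardinality constraint is replaced by a graphic matroid. Without uncertainty, BSHP is the generalized incremental knapsack problem, for which Faenza, Segev and Zhang [6] gave a $(1/2-\varepsilon)$-approximation and a quasi-polynomial scheme. Knapsack problems with random sizes are studied in [4, 11]. For multistage problems, Swamy and Shmoys [13] treat covering problems with a fixed number of stages, and Cetin, Chen and Goldberg [3] treat online packing with an additive error proportional to the horizon. These two papers need only a simulator, whereas we need the scenario tree.

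We show that BSHP has a randomized PTAS on every explicitly given scenario tree, whatever its depth. To our knowledge, no approximation scheme was known even for two stages. The scheme classifies the complexity of the problem, but its dependence on $\varepsilon$ is far too large for practical use.

The classical approach to knapsack constraints enumerates a few important items and rounds a linear program for the others [7]. In BSHP, each scenario makes its own choice between large assets and bundles of small ones, and the right choice depends on which small assets were sold earlier. Enumerating these choices jointly takes time exponential in the number of scenarios. Recording the assets sold takes time exponential in $n$.

Our main step shows that, given some spare budget, a short random list of possible sets of small assets sold suffices at each node. These sets may be fractional, and the lists are computed without knowing the decisions on the large assets. The construction uses multiplicative weights [2], updated only after a mistake as in [8], and the drift-plus-penalty method [12]. A second step creates the spare budget. It separates orders of magnitude by shifting [10], as is also done in [6]. When the order of magnitude changes, a dynamic program forgets its small sales by buying them back at their option value.

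Section 2 states the model, and Section 3 gives limits on approximation. Section 4 constructs the lists. Section 5 presents the scheme, followed by a version for a fixed number of constant budgets that may be slightly exceeded.

## 2 A Formulation for BSHP

### 2.1 A multistage stochastic programming model

Let $T$ be a rooted tree with $m$ nodes. A node $v$ represents a history of observations and has probability $p_v$. It specifies a budget $b_v\ge0$ and a price $c_{vi}\ge0$ for each asset $i$. Asset $i$ has size $w_i>0$. All data are rational. Put $a_{vi}=p_vc_{vi}$.

Write $u\preceq v$ if $u$ lies on the path from the root to $v$. Let $v^-$ be the parent of $v$ and $T_v$ the subtree rooted at $v$. For a vector $x$ indexed by nodes and assets, the corresponding capital letter denotes its cumulative sums, $X_{vi}=\sum_{u\preceq v}x_{ui}$. The *load* of $x$ at $v$ is $w\cdot X_v$. Let $x_{vi}=1$ mean that asset $i$ is sold at node $v$. Then BSHP is

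$$
\begin{array}{rll}
\mathrm{OPT}=\max & R(x)=\sum_{v,i}a_{vi}x_{vi} & \\
\text{s.t.} & w\cdot X_v\le b_v, & v\in T,\\
& X_{vi}\le1,\quad x_{vi}\in\{0,1\}, & v\in T,\ i=1,\dots,n.
\end{array}\tag{1}
$$

Replacing $b_v$ by $\min_{u\in T_v}b_u$ does not change the feasible set. We therefore assume that budgets are nondecreasing along paths.

The second-stage value $g(S)$ after selling $S$ is submodular for SHP [9], but not for BSHP. For example, take sizes $1,1,3$, budget $3$ and second-stage prices $0,0,1$. Then $g(\emptyset)=1$ and $g(\{1\})=g(\{2\})=g(\{1,2\})=0$.

### 2.2 Fractional policies

A *fractional policy* on $T_\rho$ is a vector $x\ge0$ indexed by the nodes of $T_\rho$ and the assets, with $X\le1$. No budget is imposed. For an asset $i$ and a uniform $\theta\in(0,1]$, the set

$$\sigma_i(\theta)=\{v: X_{vi}-x_{vi}<\theta\le X_{vi}\}\tag{2}$$

is an antichain that contains $v$ with probability $x_{vi}$. Hence the largest revenue obtainable from asset $i$ in $T_v$ is attained by an antichain. It equals the *option value*

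$$\Psi_i(v)=\max\Big\{a_{vi},\ \sum_{u:\,u^-=v}\Psi_i(u)\Big\}.$$

Let $U(\rho,I,s)$ be the maximum revenue of a fractional policy on $T_\rho$ that uses only assets in $I$ and has all loads at most $s$. It is nondecreasing in $I$ and $s$, and concave in $s$.

**Lemma 1.** *Let $x$ be a fractional policy on $T_\rho$ that uses only $I$, and let $u\in T_\rho\setminus\{\rho\}$.*

*(a) Let $y$ be a fractional policy on $T_u$. Replacing $x_{vi}$ by $(1-X_{u^-i})y_{vi}$ for $v\in T_u$ gives a fractional policy that earns at least $R(y)-\Psi(u)\cdot X_{u^-}$ in $T_u$.*

*(b) If all loads of $x$ are at most $s$, then $x$ earns at most $U(u,I,s)-\Psi(u)\cdot X_{u^-}$ in $T_u$.*

*Proof.* Part (a) holds because $y$ earns at most $\Psi_i(u)$ from asset $i$. For (b), restrict $x$ to $T_u$, and for each $i$ add $X_{u^-i}$ times the indicator of an antichain attaining $\Psi_i(u)$. The resulting policy on $T_u$ has cumulative sums at most $X$, so it earns at most $U(u,I,s)$. $\square$

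We call the operation in (a) *pasting* $y$ at $u$.

**Lemma 2.** *Let $0<\varepsilon<1/2$, $C\ge1+\varepsilon^{-2}$ and $t_v\ge0$. Suppose a fractional policy $x$ on $T$ satisfies $w\cdot X_v+Ct_v\le b_v$ for all $v$, and $X_{vi}\in\{0,1\}$ whenever $w_i>t_v$. Then a feasible solution of (1) with expected revenue at least $(1-2\varepsilon)R(x)$ can be sampled in polynomial time.*

*Proof.* Independently for each asset, draw $\theta_i$ as in (2) and cancel the asset with probability $\varepsilon$. Let $\xi_{vi}$ indicate that $i$ is not cancelled and $\theta_i\le X_{vi}$. Propose $i$ at $v$ if it is not cancelled and $v\in\sigma_i(\theta_i)$. Carry out the proposals at $v$ if $w\cdot\xi_v\le b_v$. The result is feasible because budgets are nondecreasing.

Fix $v$ and $i$, and put

$$L=\sum_{j:\,w_j\le t_v}w_jX_{vj},\qquad S=\sum_{j\ne i:\,w_j\le t_v}w_j\xi_{vj}.$$

An asset with $w_j>t_v$ has $\xi_{vj}\le X_{vj}$. So a proposal of $i$ at $v$ is refused only if $S>L+(C-1)t_v$, which is impossible when $t_v=0$. The variable $S$ is independent of that proposal, has mean at most $(1-\varepsilon)L$, and has variance at most $t_vL$. For $t_v>0$, Chebyshev's inequality bounds the probability of refusal by

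$$\frac{t_vL}{(\varepsilon L+(C-1)t_v)^2}\le\frac1{4\varepsilon(C-1)}\le\varepsilon .$$

Thus $i$ is sold at $v$ with probability at least $(1-\varepsilon)^2x_{vi}$. $\square$

## 3 Complexity of BSHP

SHP is NP-hard [9, Theorem 2] and has no deterministic fully polynomial approximation scheme unless P = NP [14, Theorem 11]. BSHP inherits both facts. The next result shows that a PTAS needs the assumption that each asset has a single size.

**Proposition 1.** *If the size of an asset may depend on the stage in which it is sold, then the problem is APX-hard, even with two stages and a constant budget.*

*Proof.* Minimum vertex cover in cubic graphs is APX-hard [1]. Take a cubic graph with $n$ vertices and cover number $\tau$, so that $\tau\ge n/2$. Create an asset for each vertex and an equally likely scenario for each edge. All sizes are $1$ in the first stage and $n+1$ in the second, and the budget is $2n+1$. Thus any first-stage decision leaves room for exactly one further sale. Let $a_{vi}=1$ if $v$ is the root or $i$ is an endpoint of the edge $v$, and let $a_{vi}=0$ otherwise.

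Holding a set $S$ earns $n-|S|$ plus the number of edges that meet $S$. Adding an endpoint of an uncovered edge to $S$ does not reduce this value. Hence the optimum is $5n/2-\tau\le2n$, and a $(1-\varepsilon)$-approximate solution yields a cover of size at most $\tau+2\varepsilon n\le(1+4\varepsilon)\tau$. $\square$

## 4 Short lists for small assets

In this section $B\ge1$ and $\varepsilon\in(0,1)$ are fixed, and the constants in $O(\cdot)$ depend only on them. We may assume $m\ge16$. A collection is *short* if it has at most $2^{(\log\log m)^{O(1)}}$ members. This number is $m^{o(1)}$, and a product of a constant number of short collections is short.

**Theorem 1.** *Given a node $\rho$, a number $s>0$ and a set $I$ of assets of size at most $s$, a randomized polynomial-time algorithm computes short lists $\mathcal L_v\subseteq[0,1]^I$, $v\in T_\rho$, with the following property. Fix any fractional policy $x$ on $T_\rho$ that uses only $I$ and has loads at most $Bs$. For each outcome of the algorithm there is a fractional policy $y$ with*

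$$Y_v\in\mathcal L_v\quad\text{and}\quad w\cdot Y_v\le w\cdot X_v+2s\qquad\text{for all }v\in T_\rho,$$

*and these policies satisfy*

$$\mathbb E\,R(y)\ge R(x)-\varepsilon\Delta,\qquad\text{where }\Delta=U(\rho,I,s)-U(\rho,I,s/2).$$

The algorithm does not see $x$. The error is measured by an increment of $U$ so that the errors will telescope in Section 5.

To prove the theorem, rescale the sizes so that $Bs=1$, and let $\delta=1/\lceil44B/\varepsilon\rceil$. Split each asset into $\delta^{-2}$ equal pieces, dividing its size and revenues evenly. Policies pass to the pieces by copying and back by averaging, with the same loads and revenue. So we may assume $w_i\le\delta^2$.

### 4.1 Reduced prices

Let $x^\circ$ attain $U(\rho,I,s)$. Only the load constraints at the leaves are needed in this linear program. Let $\lambda_\ell\ge0$ be optimal multipliers for them, and define

$$\lambda(v)=\sum_{\text{leaves }\ell\succeq v}\lambda_\ell,\qquad 
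\psi_i(v)=\max\Big\{a_{vi}-w_i\lambda(v),\ \sum_{u:\,u^-=v}\psi_i(u)\Big\}.$$

Thus $\psi_i(v)$ is the maximum of $\sum_{u\in\sigma}(a_{ui}-w_i\lambda(u))$ over the antichains $\sigma$ of $T_v$, including the empty one. By duality,

$$U(\rho,I,s')\le s'\lambda(\rho)+\sum_i\psi_i(\rho)\qquad\text{for all }s'\ge0,$$

with equality at $s'=s$. Moreover $\sum_vx^\circ_{vi}(a_{vi}-w_i\lambda(v))=\psi_i(\rho)$ for every $i$. Taking $s'=s/2$ gives

$$\lambda(\rho)\le2B\Delta.\tag{3}$$

Put $\tilde R(x)=\sum_{v,i}x_{vi}(a_{vi}-\psi_i(v))$. Let $x\vee x^\circ$ be the fractional policy with cumulative sums $\max\{X,X^\circ\}$. Its loads exceed those of $x$ by at most $s$.

**Lemma 3.** *Every fractional policy $x$ satisfies $R(x)\le\tilde R(x)+\sum_i\psi_i(\rho)\le R(x\vee x^\circ)$.*

*Proof.* Consider one asset and omit its index. The first inequality follows from (2), since $\sum_{v\in\sigma}\psi(v)\le\psi(\rho)$ for every antichain $\sigma$.

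For the second, apply (2) to $x$ and $x^\circ$ with the same $\theta$, obtaining $\sigma$ and $\sigma^\circ$. With probability one, $\sigma^\circ$ attains $\psi(\rho)$. Let $\sigma_1$ consist of the nodes of $\sigma$ with no node of $\sigma^\circ$ strictly above them. Let $\sigma_2$ consist of the nodes of $\sigma^\circ$ with no node of $\sigma$ at or above them. The antichain of $x\vee x^\circ$ is the disjoint union of $\sigma_1$ and $\sigma_2$.

Each node of $\sigma^\circ\setminus\sigma_2$ lies in $T_v$ for some $v\in\sigma_1$. Therefore

$$\psi(\rho)\le\sum_{v\in\sigma_1}\psi(v)+\sum_{u\in\sigma_2}(a_u-w\lambda(u)).$$

Each node of $\sigma\setminus\sigma_1$ lies below a node of $\sigma_2$, and $a_v-\psi(v)\le w\lambda(v)$. Therefore

$$\sum_{v\in\sigma}(a_v-\psi(v))\le\sum_{v\in\sigma_1}(a_v-\psi(v))+\sum_{u\in\sigma_2}w\lambda(u).$$

Add the two inequalities, average over $\theta$, and sum over the assets. $\square$

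If $\lambda(\rho)=0$, then $\tilde R\le0$, and Theorem 1 holds with $y=x^\circ$ and $\mathcal L_v=\{X^\circ_v\}$. Assume from now on that $\lambda(\rho)>0$.

Let $\ell$ be a random leaf drawn with probabilities $\lambda_\ell/\lambda(\rho)$. Its path contains $v$ with probability $P(v)=\lambda(v)/\lambda(\rho)$. Expectations below are over $\ell$ and the independent random choices of the algorithm. For $P(v)>0$ define

$$\gamma_{vi}=\frac{a_{vi}-\psi_i(v)}{w_i\lambda(v)}\le1,\qquad\text{and let}\quad 
\Gamma(x)=\sum_{v:\,P(v)>0}P(v)\sum_iw_i\gamma_{vi}x_{vi}.$$

Then

$$\tilde R(x)\le\lambda(\rho)\Gamma(x),\tag{4}$$

with equality if $x$ sells nothing at nodes with $P(v)=0$.

### 4.2 Few offers on each path

Among the nodes with $P(v)\ge\delta/m$, a *stretch* is a maximal connected set on which $\lfloor\log_{1+\delta}(1/P(v))\rfloor$ is constant. A stretch is a downward path, because two children of $v$ cannot both have probability above $P(v)/2$.

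For each stretch and each $j\in\{1,\dots,1/\delta\}$, do the following. For each asset $i$, let $v_i$ be the deepest node $v$ of the stretch with $\gamma_{vi}\ge j\delta$, if there is one. Scan the pairs $(v_i,i)$ from deepest to shallowest. Declare them *offers* until their total size reaches $1/\delta$ or none is left.

The offers on any root-leaf path then have total size at most

$$W=2\delta^{-2}\big(1+\log_{1+\delta}(m/\delta)\big)=O(\log m).$$

**Lemma 4.** *For every fractional policy $x$ with loads at most $1$, there is a fractional policy $x'$ supported on the offers with $w\cdot X'_v\le w\cdot X_v$ for all $v$ and $\Gamma(x')\ge\Gamma(x)-4\delta$.*

*Proof.* Delete the sales at nodes with $P(v)<\delta/m$. The random path meets such a node with probability at most $\delta$, so this loses at most $\delta$. Next delete the sales with $\gamma_{vi}<\delta$, and value each remaining sale at the rate $j\delta$, where $j=\lfloor\gamma_{vi}/\delta\rfloor$. This loses at most another $\delta$.

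Consider a remaining sale $x_{vi}$ and the offers declared for its stretch and its $j$. If $(v_i,i)$ is among them, move the sale there. Otherwise these offers have total size $S\ge1/\delta$ and all lie at or below $v$. In that case replace the sale by the amount $w_ix_{vi}/S$ of each of them.

In both cases the load $w_ix_{vi}$ moves to nodes $u\succeq v$ with $P(u)\ge P(v)/(1+\delta)$, at rates of at least $j\delta$. No load increases. On any path, an asset receives at most $1$ from moves of the first kind and at most $\delta$ from moves of the second kind. Dividing by $1+\delta$ gives a fractional policy. The two factors $1/(1+\delta)$ lose at most $2\delta$. $\square$

### 4.3 Selling against an unknown cost

Order the offers at each node arbitrarily, so that the offers on a path form a sequence. For an offer $e=(v,i)$ write $w_e=w_i$ and $\gamma_e=\gamma_{vi}$. On $\mathbb R^I$ use the inner product $\langle h,Y\rangle=\sum_iw_ih_iY_i$ and its norm.

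We temporarily allow an asset to be sold several times on a path. A 0–1 vector $y$ on the offers *follows* a family $\mathcal F$ of such vectors if, on each root-leaf path, it agrees with some member of $\mathcal F$. The member may depend on the path.

**Lemma 5.** *Let $A=3\delta^{-3}$. Suppose each leaf $\ell$ has a short menu $h^1(\ell),\dots,h^H(\ell)\in[0,A]^I$. From the menus, a randomized polynomial-time algorithm computes a short family $\mathcal F$ of 0–1 vectors on the offers, with cumulative sums at most $3\delta^{-2}$, that has the following property.*

*Fix a choice $h(\ell)$ from each menu and a fractional policy $x$ on the offers with loads at most $1$. For each outcome there is a vector $y$ that follows $\mathcal F$ and has $w\cdot Y_v\le w\cdot X_v+2\delta$ for all $v$, and these vectors satisfy*

$$\mathbb E\,\Gamma(y)\ge\Gamma(x)+\mathbb E\langle h(\ell),Y_\ell-X_\ell\rangle-13\delta.$$

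*Proof.* We (a) define $\mathcal F$ by decoding short messages, (b) choose messages that track $h$, and (c) choose messages that track $x$. Put

$$\beta=\frac{\delta}{2A^2},\qquad M=\lceil4A^3\delta^{-3}(1+\ln H)\rceil,\qquad J=\lceil AMW/\delta\rceil .$$

(a) *Tag* each offer $e$ independently with probability $\pi_e=\min\{1,Mw_e\}$. A *correction* is a pair $(r,\chi)$ with $r\in\{1,\dots,J\}$ and $\chi\in\{-1,1\}$. On any path, it refers to the asset of the $r$-th tagged offer, and it is in force from that offer on.

Suppose the corrections in force at $e=(v,i)$ refer to assets $i_1,\dots,i_q$ and have signs $\chi_1,\dots,\chi_q$. For each leaf $\ell$, let $\hat h(\ell)$ be the weighted average of its menu in which $h^\kappa(\ell)$ has weight

$$\prod_{k=1}^q\big(1+\beta\chi_kh^\kappa_{i_k}(\ell)\big).$$

The *estimate* at $e$ is $\hat\mu_e=\sum_{\ell\succeq v}P(\ell)\hat h_i(\ell)/P(v)$, which lies in $[0,A]$. The *class* of $e$ is $\lfloor(\gamma_e-\hat\mu_e)/\delta\rfloor$, which is at most $1/\delta$.

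For each class $j\ge1$, cut the sequence of class-$j$ offers on the path into consecutive *cells*. Close a cell as soon as its distinct assets have total size at least $\delta^2$. Their total size is then at most $2\delta^2$. A cell is named by its class and its serial number, which is at most $W\delta^{-2}+1$.

A *message* consists of at most $M$ corrections, with repetition allowed, and at most $3\delta^{-2}$ cell names. It decodes to the vector that sells an offer exactly when the offer lies in a named cell and is the first offer of its asset in that cell. The decision on an offer does not depend on later offers, so this defines a vector on the whole tree. Its cumulative sums are at most $3\delta^{-2}$.

Let $\mathcal F$ be the set of decoded vectors. There are at most $(2J+1)^M\cdot W^{O(1)}$ messages. Thus $\log|\mathcal F|=O(M\log(MW))$, so $\mathcal F$ is short and can be computed in polynomial time.

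(b) For $e=(v,i)$ let $\mu_e=\sum_{\ell\succeq v}P(\ell)h_i(\ell)/P(v)$. Walk down a path. At each of the first $J$ tagged offers, repeat the following while $|\mu_e-\hat\mu_e|>\delta$ and fewer than $M$ corrections have been issued on the path: issue a correction at $e$ with the sign of $\mu_e-\hat\mu_e$, and recompute $\hat\mu_e$. The corrections issued at $e$ are the same on all paths through $e$.

Fix the tags. Let $q=q(\ell)$ be the number of corrections on the path to $\ell$, and let $\hat h^{(k)}(\ell)$ be the average just before the $k$-th one. The total weight of the menu of $\ell$ starts at $H$, and the $k$-th correction multiplies it by $1+\beta\chi_k\hat h^{(k)}_{i_k}(\ell)$. At the end it is at least the weight of $h(\ell)$. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, we get

$$\sum_{k=1}^q\chi_k\big(h_{i_k}(\ell)-\hat h^{(k)}_{i_k}(\ell)\big)\le\frac{\ln H}{\beta}+\beta A^2q.$$

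Average over $\ell$. A correction issued at a node $v$ contributes at least $\delta P(v)$ to the left side. Hence $\delta\,\mathbb Eq\le\beta^{-1}\ln H+(\delta/2)\,\mathbb Eq$, which gives

$$\mathbb Eq\le4A^2\delta^{-2}\ln H\le\delta M/A.\tag{5}$$

Now let the tags be random. Call the path *bad* if $q=M$ or it has at least $J$ tagged offers. The expected number of tagged offers on it is at most $MW$. By (5) and Markov's inequality, the path is bad with probability at most $2\delta/A$.

Call $e$ *wrong* if, on arrival at $e$, fewer than $M$ corrections have been issued, fewer than $J$ tagged offers have been passed, and $|\mu_e-\hat\mu_e|>\delta$. This event is independent of the tag of $e$, and a wrong tagged offer causes at least one correction. Since $(1-\pi_e)w_e\le\pi_e/M$, the wrong untagged offers on the path have expected total size at most $\mathbb Eq/M\le\delta/A$. On a path that is not bad, the final estimate at every other offer is within $\delta$ of $\mu_e$.

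(c) These estimates determine the classes and cells. Construct $y$ along the path, and let $d_j$ be the class-$j$ load of $y$ so far minus that of $x$. Name a cell of class $j$ if and only if $d_j\le0$ just before its first offer.

The policy $x$ sells at most one unit of each asset. So within a named cell, $d_j$ stays between its initial value and that value plus $2\delta^2$. Within any other cell, $d_j$ starts positive and decreases by at most $2\delta^2$. By induction, $|d_j|\le2\delta^2$ throughout.

Summing over the classes gives $w\cdot Y_v\le w\cdot X_v+2\delta\le2$. Each closed named cell carries load at least $\delta^2$, so at most $2\delta^{-2}+\delta^{-1}\le3\delta^{-2}$ cells are named on a path. Hence $y$ follows $\mathcal F$.

Rounding $\gamma_e-\hat\mu_e$ down to a multiple of $\delta$, and using $|d_j|\le 2\delta^2$, we find that on every path

$$\sum_ew_e(y_e-x_e)(\gamma_e-\hat\mu_e)\ge-3\delta .$$

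Also $|y_e-x_e|\le1$, $\sum_ew_e|y_e-x_e|\le3$ and $|\mu_e-\hat\mu_e|\le A$. By (b),

$$\mathbb E\sum_ew_e|y_e-x_e|\,|\mu_e-\hat\mu_e|\le3\delta+A\cdot\frac\delta A+3A\cdot\frac{2\delta}A=10\delta .$$

Therefore $\mathbb E\sum_ew_e(y_e-x_e)(\gamma_e-\mu_e)\ge-13\delta$. By the definition of $\mu_e$, this is the required inequality. $\square$

### 4.4 Proof of Theorem 1

We apply Lemma 5 for $L=\delta^{-4}$ rounds, with costs that discourage repeated sales. Given vectors $y^1,y^2,\dots$, define at each leaf

$$Q^1=0,\qquad Q^{r+1}=\max\{0,\ Q^r+Y^r_\ell-\mathbf 1\},\tag{6}$$

where the maximum is taken coordinatewise.

In round $r$, the menu of $\ell$ consists of the vectors $\delta^3Q^r$ obtained from all choices of $(y^1,\dots,y^{r-1})\in\mathcal F^1\times\dots\times\mathcal F^{r-1}$. Its entries are at most $\delta^3L\cdot3\delta^{-2}=A$. Lemma 5, with fresh randomness, produces $\mathcal F^r$. Since $L$ is constant, all menus and families are short. The algorithm outputs the lists

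$$\mathcal L_v=\Big\{\max\Big\{X^\circ_v,\ \min\Big\{\mathbf 1,\ \frac1L\sum_{r=1}^LF^r_v\Big\}\Big\}:\ f^1\in\mathcal F^1,\dots,f^L\in\mathcal F^L\Big\}.$$

Now fix $x$, and let $x'$ be given by Lemma 4. Define $y^r$ inductively by applying Lemma 5 to $x'$ and $h=\delta^3Q^r$. This cost is on the menu because the earlier vectors follow their families.

We have $\|Y^r_\ell-X'_\ell\|^2\le2\cdot3\delta^{-2}+1\le7\delta^{-2}$. Since $X'_\ell\le\mathbf 1$, (6) implies

$$\|Q^{r+1}\|^2\le\|Q^r+Y^r_\ell-X'_\ell\|^2\le\|Q^r\|^2+2\langle Q^r,Y^r_\ell-X'_\ell\rangle+7\delta^{-2}.$$

Substitute this into Lemma 5 and average over the rounds. With $\bar y=\frac1L\sum_ry^r$ and $\bar Q=Q^{L+1}/L$, we obtain

$$\mathbb E\,\Gamma(\bar y)\ge\Gamma(x')-17\delta+\frac1{2\delta}\mathbb E\|\bar Q\|^2 .$$

Let $y'$ be the fractional policy with cumulative sums $\min\{\mathbf 1,\bar Y\}$. By (6), $\bar Y_\ell-\mathbf 1\le\bar Q$. The assets with $\bar Y_{\ell i}>1$ have total size at most $2$. By the Cauchy–Schwarz inequality, the load removed on the path to $\ell$ is at most

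$$\sqrt2\,\|\bar Q\|\le\frac1{2\delta}\|\bar Q\|^2+\delta .$$

Since $\gamma\le1$, it follows that $\mathbb E\,\Gamma(y')\ge\Gamma(x')-18\delta\ge\Gamma(x)-22\delta$.

Take $y=y'\vee x^\circ$. Then $Y_v\in\mathcal L_v$ and $w\cdot Y_v\le w\cdot X_v+2\delta+s\le w\cdot X_v+2s$. By Lemma 3, (4) and (3),

$$\mathbb E\,R(y)\ge R(x)-22\delta\lambda(\rho)\ge R(x)-\varepsilon\Delta.\qquad\square$$

## 5 A $(1-\varepsilon)$-approximation algorithm for BSHP

Let $1/\varepsilon\ge4$ be an integer, and put

$$K=4\varepsilon^{-2},\qquad C=16\varepsilon^{-3},\qquad G=40\varepsilon^{-2},\qquad D=G^{1/\varepsilon}.$$

For a *shift* $j\in\{0,\dots,1/\varepsilon-1\}$, the *scales* are $0$ and the numbers $G^jD^k$, $k\in\mathbb Z$, that lie between $\min_iw_i/D$ and $\sum_iw_i$. There are polynomially many scales.

### 5.1 Creating spare budget

**Lemma 6.** *There are a shift, scales $t_v$ that are nondecreasing along paths, and a feasible solution $x$ of (1) with $R(x)\ge(1-3\varepsilon)\mathrm{OPT}$, such that for every $v$*

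$$w\cdot X_v+5Ct_v\le b_v,\tag{7}$$

$$\sum_i\min\{w_i,t\}X_{vi}\le Kt\qquad\text{for all }t>0\text{ with }t\ge Dt_v.\tag{8}$$

*Proof.* Let $S_v$ be the set that an optimal solution sells at or above $v$, and let $\phi_v(r)=\sum_{i\in S_v}\min\{w_i/r,1\}$. If $|S_v|<K$, put $r_v=0$. Otherwise let $r_v$ be the largest $r$ with $\phi_v(r)=K$. It lies between $\min_iw_i$ and $\sum_iw_i$. The numbers $r_v$ are nondecreasing along paths.

Choose the shift uniformly at random, and let $\tau_v$ be the largest scale that is at most $r_v$. Discard each asset independently with probability $\varepsilon$. Call $v$ *good* if $r_v=0$, or if both of the following hold:

1. $r_v\ge G\tau_v$.
2. The discarded assets of $S_v$ have total size at least $\varepsilon Kr_v/2$.

For $r_v>0$, the first condition fails with probability $\varepsilon$. The contribution of the discarded assets to $\phi_v(r_v)$ has mean $\varepsilon K$ and variance at most $\varepsilon K$. So the second condition fails with probability at most $4/(\varepsilon K)=\varepsilon$.

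Let $x$ keep the optimal sales of undiscarded assets at good nodes. Its expected revenue is at least $(1-3\varepsilon)\mathrm{OPT}$. Fix an outcome that attains this bound.

If no node $u\preceq v$ is good, put $t_v=0$. Then $X_v=0$, and (7) and (8) hold. Otherwise put $t_v=\tau_u$ for the last good node $u\preceq v$, so that $X_v=X_u$. Inequality (7) follows from $\varepsilon KG/2=5C$ and $b_u\le b_v$. Every $t$ in (8) exceeds $r_u$, so $\phi_u(t)<K$, which gives (8). $\square$

### 5.2 Plans with repurchases

A *plan* gives each node a scale $t_v$, nondecreasing along paths, and a vector $Z_v\in[0,1]^n$ of assets currently recorded as sold. Asset $i$ is *small* at $v$ if $w_i\le t_v$, and *large* otherwise. Whenever the scale increases, the plan buys back all recorded assets that are now small. Its repurchases and sales at $v$ are therefore

$$\bar Z_{vi}=\begin{cases}Z_{v^-i}&\text{if }t_v>t_{v^-}\text{ and }w_i\le t_v,\\0&\text{otherwise,}\end{cases}\qquad z_v=Z_v-Z_{v^-}+\bar Z_v .$$

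At the root, $Z_{v^-}=\bar Z_v=0$. Here $Z$ is the cumulative sum of sales net of repurchases. We require that $z_v\ge0$, that $Z_{vi}\in\{0,1\}$ for large assets, and that

$$w\cdot Z_v+3Ct_v\le b_v,\qquad w\cdot\bar Z_v\le Ct_v.\tag{9}$$

The *value* of the plan is $\sum_v\big(a_v\cdot z_v-\Psi(v)\cdot\bar Z_v\big)$. Repurchases are only an accounting device, as the next lemma shows.

**Lemma 7.** *A plan of value $\Phi$ can be converted in polynomial time into a feasible solution of (1) with expected revenue at least $(1-2\varepsilon)\Phi$. In particular, $\Phi\le2\,\mathrm{OPT}$.*

*Proof.* Fix an asset $i$. Cut the edge above each node $u$ with $t_u>t_{u^-}$ and $w_i\le t_u$. On each resulting piece, $z_{\cdot i}$ is a fractional policy with cumulative sums $Z_{\cdot i}$. At each cut, the plan pays $\Psi_i(u)Z_{u^-i}$. Paste the pieces together from the bottom up. By Lemma 1(a), the result earns at least the contribution of $i$ to $\Phi$.

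Doing this for all assets gives a fractional policy $x\le z$ with $R(x)\ge\Phi$. The nodes at which $i$ is large lie in its top piece, so $X_{vi}=Z_{vi}\in\{0,1\}$ there. The repurchases on a path occur at distinct scales, which grow by a factor of at least $D$. By (9),

$$w\cdot X_v\le w\cdot Z_v+\sum_{u\preceq v}w\cdot\bar Z_u\le w\cdot Z_v+2Ct_v\le b_v-Ct_v .$$

Now apply Lemma 2. $\square$

An *episode* is a maximal connected set $E$ of nodes with the same scale $t_E$. Let $\rho_E$ be its top node and $I_E$ its set of small assets. Let $\partial E$ be the set of nodes outside $E$ whose parent is in $E$. For a fractional policy $y$ that starts at $\rho_E$ and uses only $I_E$, put

$$\mathrm{val}_E(y)=\sum_{v\in E}a_v\cdot y_v-\sum_{u\in\partial E}\Psi(u)\cdot Y_{u^-}.$$

Given its scales, a plan is described by its sales of large assets and one fractional policy $y^E$ on each episode. Its value is

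$$\Phi_0+\sum_E\mathrm{val}_E(y^E),$$

where $\Phi_0$ is the revenue of the large sales minus the cost of buying them back when they become small.

### 5.3 The algorithm

**Algorithm 1** Approximation scheme for BSHP

1. For each shift, each node $\rho$ and each scale $t>0$, apply Theorem 1 with $I=\{i:w_i\le t\}$, $s=Ct$ and $B=2D$. Call the lists $\mathcal L_v(\rho,t)$. For $t=0$, each list contains only the empty vector.
2. Over all shifts, find a plan of maximum value subject to two conditions at every node $v$: the small part of $Z_v$ lies in $\mathcal L_v(\rho_E,t_E)$, where $E$ is the episode of $v$, and the large part has at most $KD$ ones.
3. Convert this plan by Lemma 7 and return the result.

**Theorem 2.** *For fixed $\varepsilon$, Algorithm 1 runs in polynomial time. It always returns a feasible solution of (1), and the expected revenue is at least $(1-9\varepsilon)\mathrm{OPT}$. Thus BSHP on explicitly given scenario trees has a randomized PTAS.*

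*Proof.* Step 2 is a dynamic program on $T$ whose state at $v$ is $(\rho_E,t_E,Z_v)$. There are polynomially many states. A child either keeps the first two entries of its parent's state or starts a new episode at a larger scale. All constraints and all terms of the value involve only a node and its parent. So the running time is polynomial.

By Lemma 7, it remains to exhibit an admissible plan with expected value at least $(1-7\varepsilon)\mathrm{OPT}$. Take the shift, the scales and the solution $x$ of Lemma 6, and keep the large sales of $x$. Write $s_E=Ct_E$ and $U_E(u,s)=U(u,I_E,s)$. The argument has four parts.

(a) *Repurchases cost $x$ nothing.* Call $E$ *stale* for $i$ if $i\in I_E$ and $x$ sells $i$ strictly above $\rho_E$. Define a policy $x^E$ on $E$ for the assets in $I_E$ as follows. If $E$ is not stale for $i$, copy $x$. If it is stale, take an antichain attaining $\Psi_i(\rho_E)$ and sell $i$ at those of its nodes that lie in $E$. In both cases $X^E_{vi}\le X_{vi}$. We claim that

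$$\Phi_0+\sum_E\mathrm{val}_E(x^E)\ge R(x).\tag{10}$$

The large sales and the copied sales together earn $R(x)$. For asset $i$, they cause exactly one payment $\Psi_i(\rho_E)$ for each topmost stale episode $E$. In any stale episode, the choice of the antichain gives

$$\Psi_i(\rho_E)\le\sum_{v\in E}a_{vi}x^E_{vi}+\sum_{u\in\partial E}(1-X^E_{u^-i})\Psi_i(u).$$

So $i$ contributes at least $\Psi_i(\rho_E)-\sum_{u\in\partial E}\Psi_i(u)$ to $\mathrm{val}_E(x^E)$. Every episode below a stale one is stale. These contributions therefore telescope and cover the payments, which proves (10).

(b) *The increments of $U$ have a bounded sum.* Let $E^-$ be the episode directly above $E$, and put

$$\Delta_E=U_E(\rho_E,s_E)-U_{E^-}(\rho_E,s_{E^-}),$$

where the second term is $0$ for the top episode. Since $I_{E^-}\subseteq I_E$ and $s_{E^-}\le s_E/2$,

$$\Delta_E\ge U_E(\rho_E,s_E)-U_E(\rho_E,s_E/2)\ge0.\tag{11}$$

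Consider a second plan with the same scales and no large sales. In each episode it uses the restriction of a policy attaining $U_E(\rho_E,s_E)$. It satisfies (9), by (7) and the monotonicity of the scales. By Lemma 1(b), episode $E$ contributes at least $U_E(\rho_E,s_E)-\sum_{u\in\partial E}U_E(u,s_E)$ to its value. Summing and applying Lemma 7 gives

$$\sum_E\Delta_E\le2\,\mathrm{OPT}.\tag{12}$$

(c) *Each episode can be moved into the lists.* An episode of scale $0$ has no small assets, so fix $E$ with $s=s_E>0$. By (8), the loads of $x^E$ are at most $KDt_E=\varepsilon Ds/4$. At each $u\in\partial E$, paste a policy attaining $U_E(u,Ds)$. The resulting policy on $T_{\rho_E}$ has loads at most $(1+\varepsilon/4)Ds\le Bs$. By Lemma 1(a), it earns at least

$$\mathrm{val}_E(x^E)+\sum_{u\in\partial E}U_E(u,Ds).$$

Apply Theorem 1 to this policy and call the result $y^E$. By (11), the expected loss is at most $\varepsilon\Delta_E$. The loads of $y^E$ are at most $(1+\varepsilon/4)Ds+2s\le(1+\varepsilon/2)Ds$. Lemma 1(b) then gives

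$$R(y^E)\le\mathrm{val}_E(y^E)+\sum_{u\in\partial E}U_E\big(u,(1+\varepsilon/2)Ds\big).$$

Let $E'$ be the episode that starts at $u\in\partial E$, so that $s_{E'}\ge Ds$. By concavity and monotonicity,

$$U_E\big(u,(1+\varepsilon/2)Ds\big)-U_E(u,Ds)\le\frac{\varepsilon D}{2(D-1)}\big(U_E(u,Ds)-U_E(u,s)\big)\le\varepsilon\Delta_{E'} .$$

Hence

$$\mathbb E\,\mathrm{val}_E(y^E)\ge\mathrm{val}_E(x^E)-\varepsilon\Delta_E-\varepsilon\sum_{E':\,\rho_{E'}\in\partial E}\Delta_{E'} .$$

By (10) and (12), the large sales of $x$ and the restrictions of the $y^E$ to their episodes have total expected value at least $R(x)-4\varepsilon\,\mathrm{OPT}\ge(1-7\varepsilon)\mathrm{OPT}$.

(d) *They form an admissible plan.* Theorem 1 gives $w\cdot Z_v\le w\cdot X_v+2Ct_v$, so (7) implies the first inequality of (9). For $u\in\partial E$, apply (8) at $u^-$ with $t=t_u$ to get

$$w\cdot\bar Z_u\le\sum_{i:\,w_i\le t_u}w_iX_{u^-i}+2Ct_E\le Kt_u+2Ct_u/D\le Ct_u .$$

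Finally, (8) shows that at most $KD$ large assets are recorded at any node $v$. Use $t=Dt_v$ if $t_v>0$, and $t=\min_iw_i$ otherwise. $\square$

The revenue never exceeds OPT. By Markov's inequality, the best of $r$ independent runs earns at least $(1-18\varepsilon)\mathrm{OPT}$ with probability at least $1-2^{-r}$.

### 5.4 Several budgets

Now let the sizes be vectors $w_i\in\mathbb Q^d_{\ge0}$, and let the same budget vector $b$ apply at every node.

**Theorem 3.** *For fixed $d$ and $\varepsilon$, a randomized polynomial-time algorithm finds an integral policy with all loads at most $(1+4\varepsilon)b$ and expected revenue at least $(1-4\varepsilon)\mathrm{OPT}$, where OPT is the optimum for the budget $b$.*

*Proof.* Delete the assets that do not fit alone, and sell each asset of size zero on its best antichain. Drop the coordinates with zero budget and rescale so that $b=\mathbf 1$. Write $|w_i|$ for the largest coordinate of $w_i$. On every path, a feasible policy sells assets with $\sum|w_i|\le d$. Put

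$$q=(1+d/\varepsilon)^d,\qquad s=\varepsilon/q,\qquad C'=1+d\varepsilon^{-2},\qquad t=\min\{s,\varepsilon/C'\}.$$

Call $i$ large if $|w_i|>t$. At most $d/t$ large assets are sold on a path. Lemma 2 holds for vector sizes with this notion of large and the constant $C'$, by a union bound over the coordinates.

For each small asset, round every coordinate of $w_i/|w_i|$ up to a multiple of $\varepsilon/d$. This divides the small assets into at most $q$ groups, each with a common rounded direction. It raises the load of an optimal solution by at most $\varepsilon$ in each coordinate.

Apply Theorem 1 to each group at the root, with scalar sizes $|w_i|$, with $B=d/s$, and with accuracy $\varepsilon/q$. Since $s+C't\le1$, Lemma 2 shows that $\Delta\le2\,\mathrm{OPT}$ for each group. Keep the large sales of an optimal solution and replace its sales in each group as in Theorem 1. The result has loads at most $1+\varepsilon+2sq=1+3\varepsilon$ and expected revenue at least $(1-2\varepsilon)\mathrm{OPT}$.

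A dynamic program finds the best fractional policy of this form with loads at most $1+3\varepsilon$. Its state consists of the large assets sold and one list entry for each group. Round that policy by Lemma 2 with the budget $(1+4\varepsilon)\mathbf 1$. $\square$

Remark: For $d\ge2$, we do not know whether the excess in Theorem 3 can be removed. The repurchase argument does not apply, because sales that have become negligible for one budget may still matter for another.
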